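# STEKLOV–POINCARÉ OPERATORS OF PERFORATED BODIES AND THE OPTIMUM STROKE OF LINEARLY ELASTIC FLEXTENSIONAL ACTUATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flextensional actuators are designed by descent methods, which do not reveal how large the stroke could be. We determine the optimal value in linear piezoelasticity, in any dimension $d\ge2$. The ceramic is supported, the output works against a spring, and holes of unrestricted number and shape are allowed in a Lipschitz design domain with connected boundary. Without a volume constraint, the supremum of the stroke is a closed expression in the direct and adjoint states of the unperforated device. With a volume constraint, it is obtained by optimizing over loads a quotient in which the geometry enters only through the single-load minimum compliance. Both results follow from a description of the Steklov–Poincaré operators of perforated bodies. Every symmetric operator between zero and that of the intact body is a strong limit of such operators, and the holes can be confined to an arbitrarily thin boundary layer.

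**Key words.** Steklov–Poincaré operator, piezoelectric actuator, compliant mechanism, topology design, relaxation, topological derivative

**AMS subject classifications.** 49Q10, 49J45, 74P15, 74F15

## 1. Introduction

A flextensional actuator is a piezoceramic bonded to a metallic structure which amplifies and redirects its motion. Amigo, Giusti, Novotny, Silva, and Sokołowski [2] design the metallic part $S$ inside a given domain $D$ by minimizing
$$J(S)+\rho|S|,\qquad J(S)=-\int_{\Gamma^*}u\cdot e. \tag{1.1}$$
Here $\Gamma^*$ is the output boundary, held by a spring of stiffness $k$, and $e$ is the desired direction. We call $-J$ the stroke. Those authors compute the change of a Steklov–Poincaré operator caused by one small inclusion, and use the resulting topological derivative as a descent direction. This leads to three questions:

- Which Steklov–Poincaré operators can be produced by making holes?
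- What is the optimal value of (1.1)?
- Are the hinges seen in the computed designs unavoidable?

We answer them for true voids, when $D$ is Lipschitz with connected boundary and the ceramic is supported. Holes can only lower the Steklov–Poincaré operator. Theorem 2.5 shows that, up to closure, this is the only restriction besides symmetry and positivity.

To state the simplest consequence, let $(u,w)$ be the displacements of the metal and the ceramic in the *unperforated* device, and let $u^a$ be its adjoint displacement. Let $w_0$ be the displacement of the ceramic alone, and $b$ its short-circuit stiffness form. Then
$$\sup_{S\subset D}\,(-J(S))=\frac12\int_{\Gamma^*}u\cdot e+\frac12\left(b(w_0-w,w_0)\int_{\Gamma^*}\Big(\frac ek-u^a\Big)\cdot e\right)^{1/2}. \tag{1.2}$$
Thus the two solutions needed for one evaluation of the topological derivative give the global optimal value when $\rho=0$. The same expression, evaluated on an arbitrary design, gives the $L^1$ relaxation of the stroke (Theorem 4.4). The volume constraint is treated in Theorem 4.5. If the free ceramic deforms every piece of the interface, no $L^1$-local minimizer of (1.1) contains an open connected bridge from the ceramic to the output (Corollary 5.1). The tendency of such formulations toward linkages is well known in engineering [14].

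Arbitrary nonlocal responses were obtained by Camar-Eddine and Seppecher [4] for three-dimensional composites, and by Guevara Vasquez, Milton, and Onofrei [6] for spring networks. Both works allow arbitrarily stiff components, so they give no sharp bound for a prescribed material.

For one material and void, the closest results concern effective tensors. Milton, Briane, and Harutyunyan [8] insert thin walls which slip while carrying prescribed stresses. The attainable pairs of average stress and strain are described in [9, 10]. In [9] they lead to a relaxed formulation of single-load problems, with a pointwise nonlinear constraint, which is left for numerical solution. Bogdan [3, Theorem 8] reports the full closure of effective tensors, obtained from laminates by repeating one softening operation.

We borrow the thin walls from [8], and bars made of parallel fibres from [12]. The new ingredient is a rigorous construction of a wall with exactly *one* degree of freedom in total, whose slip profile is prescribed along a whole hypersurface. This gives control of the boundary operator itself. Nonlocal scalar interface conditions are constructed by other means in [5].

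Section 2 describes the attainable Steklov–Poincaré operators. The coupled model is set up in section 3, and the optimal values are computed in section 4. Section 5 deals with hinges and the topological derivative, and section 6 concludes. The wall is built in Appendix A.

## 2. Steklov–Poincaré operators of perforated domains

### 2.1. Admissible domains

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with connected boundary. Let $C$ be a constant, symmetric, positive definite Hooke tensor, not necessarily isotropic. A *design* is a measurable set $S\subset D$. We put
$$a_S(u)=\int_SC\nabla^su\cdot\nabla^su,\qquad \mathcal A_S(\varphi)=\inf\{a_S(u):u\in H^1(D),\ u=\varphi\text{ on }\partial D\}.$$
Quadratic forms are identified with their bilinear forms and operators. The form $\mathcal A_S$ acts on the quotient $X$ of $H^{1/2}(\partial D;\mathbb R^d)$ by the infinitesimal rigid motions.

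A *perforation* is a connected open design $S$ such that $D\setminus S$ is the closure of a smooth, possibly empty, open set compactly contained in $D$. In this case $\mathcal A_S$ is the usual Steklov–Poincaré operator with traction-free holes. It is coercive on $X$ by Korn's inequality.

**Lemma 2.1.** *For every perforation $S$, the operator $\mathcal A_D-\mathcal A_S\ge0$ is compact.*

*Proof.* Let $\varphi_n\rightharpoonup0$ in $H^{1/2}(\partial D)$. The equilibrium fields $u_n$ in $S$ tend to zero weakly in $H^1$, hence strongly in $L^2$. Take a smooth cutoff $0\le\chi\le1$, equal to one near $\partial D$ and zero near the holes. Then $\mathcal A_D(\varphi_n)\le a_D(\chi u_n)\le\mathcal A_S(\varphi_n)+o(1)$. □

### 2.2. Perturbation along an interface

Fix a perforation $S$. The domain $D$ is exhausted by smooth domains $D'\Subset D$ whose boundaries are homeomorphic to $\partial D$ [13, Theorem 1.12]. Choose one containing all the holes, and set
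$$\Sigma=\partial D',\qquad S^+=D\setminus\overline{D'},\qquad S^-=S\cap D'.$$
Since $S$ and $\Sigma$ are connected, so are $S^\pm$. Write $[u]=u^+-u^-$ on $\Sigma$. For $j\in C^\infty(\Sigma;\mathbb R^d)$, define
$$\mathcal V_j=\{u\in H^1(S\setminus\Sigma):[u]=tj\text{ for some }t\in\mathbb R\},$$
$$\mathcal A^j(\varphi)=\inf\{a_{S\setminus\Sigma}(u):u\in\mathcal V_j,\ u=\varphi\text{ on }\partial D\}.$$

**Theorem 2.2.** *Suppose that $j$ is not the trace of a rigid motion. Then there are perforations $S_n\subset S$, with $S\setminus S_n$ within distance $1/n$ of $\Sigma$, such that $\mathcal A_{S_n}\to\mathcal A^j$ in operator norm.*

*Proof.* See Appendix A. □

### 2.3. Arbitrary perturbations

For a bounded form $\mathcal B\ge0$ on a Hilbert space, a vector $z$, and $s>0$, let
$$(\Phi_{z,s}\mathcal B)(\varphi)=\min_{t\in\mathbb R}\{\mathcal B(\varphi-tz)+s^2t^2\}=\mathcal B(\varphi)-\frac{\mathcal B(\varphi,z)^2}{\mathcal B(z)+s^2}. \tag{2.1}$$
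This form depends continuously in norm on $(\mathcal B,z,s)$. It is coercive whenever $\mathcal B$ is.

**Lemma 2.3.** *Let $S$ be a perforation, $z\in X$, and $s,\eta>0$. There is a perforation $S'\subset S$, with $S\setminus S'$ within distance $\eta$ of $\partial D$, such that $\|\mathcal A_{S'}-\Phi_{z,s}\mathcal A_S\|<\eta$.*

*Proof.* By density we may assume that $z$ is the trace of a smooth field on $\mathbb R^d$, still denoted by $z$. Give $L^2(S;\mathrm{Sym})$ the scalar product defined by $C$, and split it orthogonally as $L_0\oplus L_1\oplus L_2$. Here $L_0$ consists of the strains of fields vanishing on $\partial D$, and $L_0\oplus L_1=\nabla^sH^1(S)$. The map $h$ taking boundary data to the equilibrium strain is an isometry of $(X,\mathcal A_S)$ onto $L_1$.

For a smooth field $\zeta$, let $G_i(\zeta)$ be the component in $L_i$ of $1_{S^+}\nabla^s\zeta$, and take $j=\zeta|_\Sigma$. The elements of $\mathcal V_j$ are the fields $v+t\zeta1_{S^+}$ with $v\in H^1(S)$. Minimization over the $L_0$ component of $\nabla^sv$ gives
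$$\mathcal A^j(\varphi)=\min_t\big\{\|h(\varphi-t\zeta)+tG_1(\zeta)\|^2+t^2\|G_2(\zeta)\|^2\big\}.$$
Consequently, if $G_2(\zeta)\ne0$,
$$\mathcal A^j=\Phi_{z',s'}\mathcal A_S,\qquad z'=\zeta|_{\partial D}-h^{-1}G_1(\zeta),\qquad s'=\|G_2(\zeta)\|. \tag{2.2}$$
In that case $j$ is not rigid. Indeed, if $j$ were the trace of a rigid motion $r$, then $(\zeta-r)1_{S^+}\in H^1(S)$ and $G_2(\zeta)=0$.

First fix $\Sigma$ so close to $\partial D$ that $\|1_{S^+}\nabla^sz\|$ is as small as we wish. Next take smooth fields $\zeta_n$, vanishing near $\partial D$, with $\|\zeta_n\|_{H^{1/2}(\Sigma)}=1$ and $\|\zeta_n\|_{L^2(\Sigma)}\to0$. For every equilibrium field $v$, Green's formula and interior regularity near $\Sigma$ give
$$\Big|\int_{S^+}C\nabla^s\zeta_n\cdot\nabla^sv\Big|\le c\|\zeta_n\|_{L^2(\Sigma)}\,a_S(v)^{1/2}.$$
Hence $G_1(\zeta_n)\to0$. On the other hand, Korn's inequality in $S^\pm$ and the trace theorem give
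$$\|G_2(\zeta_n)\|=\min_{v\in H^1(S)}a_{S\setminus\Sigma}(v+\zeta_n1_{S^+})^{1/2}\ge c^{-1}\inf_{r\text{ rigid}}\|\zeta_n-r\|_{H^{1/2}(\Sigma)}.$$
The right-hand side stays away from zero for large $n$. After multiplication by bounded factors, we therefore have $\|G_2(\zeta_n)\|=s$ and $G_1(\zeta_n)\to0$.

With $\zeta=z+\zeta_n$, the pair $(z',s')$ in (2.2) is then as close to $(z,s)$ as we wish. Theorem 2.2 completes the proof. □

**Lemma 2.4.** *Let $0\le\mathcal B\le\mathcal A$ be bounded forms on a separable Hilbert space. Then $\mathcal B$ is a strong limit of forms obtained from $\mathcal A$ by finitely many operations (2.1). If $\mathcal A$ is coercive and $\mathcal A-\mathcal B$ is compact, it is a norm limit of such forms.*

*Proof.* Write $\mathcal B=\mathcal A^{1/2}(I-T)\mathcal A^{1/2}$, with $0\le T\le I$ on the closure of the range of $\mathcal A^{1/2}$. Let $P_n$ be the projections onto increasing finite-dimensional subspaces of that range, with dense union. Then $T_n=(1-1/n)P_nTP_n$ tends to $T$ strongly. Under the additional assumptions $T$ is compact, and the convergence is in norm.

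Write $T_n=\sum_i\lambda_i\,y_i\otimes y_i$, where $0<\lambda_i<1$ and the vectors $y_i=\mathcal A^{1/2}z_i$ are orthonormal. Applying successively the operations $\Phi_{z_i,s_i}$, with $s_i^2=1/\lambda_i-1$, turns $\mathcal A$ into $\mathcal A^{1/2}(I-T_n)\mathcal A^{1/2}$. □

**Theorem 2.5.** *Let $S$ be a perforation, for example $S=D$, and let $\mathcal B$ be a bounded symmetric form on $X$.*

1. *$\mathcal B$ is a strong limit of operators $\mathcal A_{S_n}$ of perforations $S_n\subset S$ if and only if $0\le\mathcal B\le\mathcal A_S$.*
2. *It is such a limit in norm if and only if, in addition, $\mathcal A_S-\mathcal B$ is compact.*

*In both cases $S\setminus S_n$ can be taken within distance $1/n$ of $\partial D$.*

*Proof.* Necessity follows from monotonicity and Lemma 2.1. Consider the forms which can be approximated in norm by removing material from $S$ arbitrarily near $\partial D$. This set contains $\mathcal A_S$. It is stable under (2.1), by continuity and Lemma 2.3 applied to the approximating perforations. Now apply Lemma 2.4. □

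## 3. Problem formulation

### 3.1. The mechanical model

The ceramic occupies a bounded Lipschitz domain $\Omega^P$, disjoint from $D$. It is bonded to $D$ along a nonempty relatively open part $\Gamma$ of both boundaries. Let $\mathcal V$ be the space of pairs $\mathbf u=(u,w)\in H^1(D)\times H^1(\Omega^P)$ which agree on $\Gamma$ and satisfy homogeneous clamping or symmetry conditions on a boundary part $\Gamma_D$. Let $\mathcal W$ be the closure in $H^1(\Omega^P)$ of their second components. We assume throughout that:

- the ceramic is *supported*, meaning that $\mathcal W$ contains no nonzero rigid motion;
- $\Gamma^*\subset\partial D$ is nonempty, relatively open, and disjoint from $\Gamma\cup\Gamma_D$;
- $k>0$, and $e$ is a unit vector.

The potential lies in $\bar q+\mathcal Q_0$. Here $\bar q\in H^1(\Omega^P)$ is given, and $\mathcal Q_0$ consists of the $H^1$ functions vanishing on the electrodes, which have positive surface measure. When $D\setminus S$ is filled with a weak material of contrast $0<\gamma\le1$, the state equations are
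$$\begin{aligned}
&a_S(u,\eta)+\gamma a_{D\setminus S}(u,\eta)+\int_{\Gamma^*}ku\cdot\eta+\int_{\Omega^P}(A\nabla^sw+P\nabla q)\cdot\nabla^s\eta=0&&\forall\eta\in\mathcal V,\\
&\int_{\Omega^P}(P^\top\nabla^sw-K\nabla q)\cdot\nabla\xi=0&&\forall\xi\in\mathcal Q_0 .
\end{aligned}\tag{3.1}$$
The tensors $A,P,K$ are constant, and $A,K$ are symmetric and positive definite. This is the model of [2], with the spring term written with the restoring sign.

We eliminate the potential. Let $p(w)\in\mathcal Q_0$ solve the second equation of (3.1), and put
$$b(w,\eta)=\int_{\Omega^P}A\nabla^sw\cdot\nabla^s\eta+K\nabla p(w)\cdot\nabla p(\eta).$$
This is an equivalent scalar product on $\mathcal W$. The difference $q-p(w)$ does not depend on $w$. Hence the last integral in the first equation equals $b(w-w_0,\eta)$, where $w_0\in\mathcal W$ is the displacement of the ceramic without the metal.

Introduce
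$$\mathcal H=\mathcal W\times L^2(\Gamma^*;\mathbb R^d),\qquad\|(w,v)\|^2=b(w,w)+\int_{\Gamma^*}k|v|^2,$$
$$R\mathbf u=(w,u|_{\Gamma^*}),\qquad U=(w_0,0),\qquad V=(0,e/k).$$
The range of $R$ is dense. Indeed, smooth fields on $\overline D$ whose support meets $\partial D$ only in $\Gamma^*$ give a dense subset of $\{0\}\times L^2(\Gamma^*)$, and the definition of $\mathcal W$ does the rest. The state minimizes $a_S(u)+\gamma a_{D\setminus S}(u)+\|R\mathbf u-U\|^2$, and its stroke is $(R\mathbf u,V)$.

### 3.2. The shape functional

For a bounded form $\mathcal B\ge0$ on $X$, define
$$N[\mathcal B](Y)=\inf_{\mathbf u\in\mathcal V}\{\mathcal B(u|_{\partial D})+\|R\mathbf u-Y\|^2\},\qquad N_S=N[\mathcal A_S]. \tag{3.2}$$
Then $N_S(Y)$ is the squared distance, in $L^2(S;\mathrm{Sym})\oplus\mathcal H$, from $(0,Y)$ to the subspace
$$\mathcal G_S=\{(\nabla^su|_S,R\mathbf u):\mathbf u\in\mathcal V\}.$$
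Thus $N_S$ is a quadratic form with $0\le N_S\le I$, and $R\mathbf u\to Y-N_SY$ along every minimizing sequence. Since $(U,V)=0$, the functional (1.1) with true voids is
$$J(S)=N_S(U,V). \tag{3.3}$$

For a perforation this is the classical value. For any design it is the limit of the values $J_\gamma(S)$ given by (3.1) as $\gamma\downarrow0$, because the corresponding infima decrease to $N_S(Y)$ for every $Y$.

### 3.3. The adjoint state

The adjoint displacement $(u^a,w^a)$ of [2] is the minimizer with $Y=V$. Set
$$\alpha(S)=N_S(U)=b(w_0-w,w_0),\qquad\beta(S)=N_S(V)=\int_{\Gamma^*}\Big(\frac ek-u^a\Big)\cdot e. \tag{3.4}$$
For a general design, $w$ and $u^a|_{\Gamma^*}$ are understood as limits along minimizing sequences. Finally, define
$$\bar J(S)=\tfrac12\Big(J(S)-\sqrt{\alpha(S)\beta(S)}\Big). \tag{3.5}$$

## 4. Optimum stroke

### 4.1. Preliminaries

**Lemma 4.1.** *Let $S$ be a perforation and $0\le N\le N_S$. There are perforations $S_n\subset S$, with $S\setminus S_n$ within distance $1/n$ of $\partial D$, such that $N_{S_n}\to N$ strongly.*

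*Proof.* Let $\mathbf z\in\mathcal V$ have trace $z$ on $\partial D$. Replacing $\mathbf u$ by $\mathbf u+t\mathbf z$ in (3.2) gives
$$N[\Phi_{z,s}\mathcal A_S]=\Phi_{R\mathbf z,s}N_S .$$
The form $\mathcal B=\Phi_{z,s}\mathcal A_S$ is coercive. Lemma 2.3 therefore provides $S'$ with $(1-\eta)\mathcal B\le\mathcal A_{S'}\le(1+\eta)\mathcal B$. The same inequalities then hold between $N[\mathcal B]$ and $N_{S'}$.

Since $R$ has dense range, every $\Phi_{Z,s}N_S$, $Z\in\mathcal H$, can be approximated in norm in this way. Iterate, and apply Lemma 2.4 in $\mathcal H$. □

We shall also use stresses. Let $\mathcal E_S$ be the Hilbert space of pairs $(\sigma,F)\in L^2(D;\mathrm{Sym})\times\mathcal H$ such that
$$\sigma=0\text{ off }S,\qquad\int_D\sigma\cdot\nabla^su=(F,R\mathbf u)\quad\forall\mathbf u\in\mathcal V,$$
with squared norm $\int_DC^{-1}\sigma\cdot\sigma+\|F\|^2$.

The vector $F$ represents the tractions applied to the metal on $\Gamma$ and $\Gamma^*$. The number $(F,U)$ is the work of the interface traction on $w_0$, and $k(F,V)$ is the force on $\Gamma^*$ in the direction $e$. The term $\|F\|^2$ is the compliance of the ceramic and the spring under these tractions.

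**Lemma 4.2.** *For every design $S$, we have $\bar J(S)\le J(S)$ and*
$$\bar J(S)=-\frac14\inf_{t>0}N_S(tU-V/t)=\min_{(\sigma,F)\in\mathcal E_S,\ \|(\sigma,F)\|\le1}(F,U)(F,V). \tag{4.1}$$
*Moreover, $F\otimes F\le\|(\sigma,F)\|^2N_S$ for all $(\sigma,F)\in\mathcal E_S$.*

*Proof.* The first inequality is the Cauchy–Schwarz inequality for $N_S$. The first equality follows by minimizing $t^2\alpha+t^{-2}\beta-2J$.

The map $(\sigma,F)\mapsto(-C^{-1}\sigma,F)$ is an isometry of $\mathcal E_S$ onto $\mathcal G_S^\perp$. It takes the Riesz representative $\xi_Y$ of $(\sigma,F)\mapsto(F,Y)$ to the projection of $(0,Y)$. Therefore $(\xi_Y,\xi_{Y'})=N_S(Y,Y')$, which gives the last assertion. Finally, the minimum of $(\xi,\xi_U)(\xi,\xi_V)$ over the unit ball of a Hilbert space is $\frac12((\xi_U,\xi_V)-\|\xi_U\|\|\xi_V\|)$. □

The next lemma replaces measurable designs and laminates by perforations. Let $B$ be the unit ball. Call $(\xi,\theta,g)\in\mathrm{Sym}\times[0,1]\times[0,\infty)$ *admissible* if, for every $\eta>0$, there are a finite union $\omega\subset B$ of disjoint closed balls and a field $\tau\in L^2(B;\mathrm{Sym})$, vanishing on $\omega$, such that
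$$\int_B(\tau-\xi)\cdot\nabla^sv=0\quad\forall v\in H^1(B),$$
$$|B\setminus\omega|\le(\theta+\eta)|B|,\qquad\int_BC^{-1}\tau\cdot\tau\le(g+\eta)|B|.$$

**Lemma 4.3.** *Let $(\sigma,F)\in\mathcal E_D$ and $\theta,g\in L^1(D)$, with $(\sigma(x),\theta(x),g(x))$ admissible almost everywhere. For every $\eta>0$ there are a perforation $S'$ and a pair $(\sigma',F)\in\mathcal E_{S'}$ such that*
$$|S'|\le\int_D\theta+\eta,\qquad|\{\theta=1\}\setminus S'|\le\eta,\qquad\int_DC^{-1}\sigma'\cdot\sigma'\le\int_Dg+\eta.$$

*Proof.* For $\omega$ as above, Korn's inequality gives a linear extension $\mathsf E:H^1(B\setminus\omega)\to H^1(B)$ with $\|\nabla^s\mathsf Ev\|\le c_\omega\|\nabla^sv\|$. If $\pi\in L^2(B;\mathrm{Sym})$ is divergence free, apply the Riesz theorem to $\nabla^sv\mapsto\int_B\pi\cdot\nabla^s\mathsf Ev$. Since $\mathsf Ev-v\in H_0^1(B)$ for $v\in H^1(B)$, we obtain $\pi'$ with
$$\pi'=0\text{ on }\omega,\qquad\|\pi'\|\le c_\omega\|\pi\|,\qquad\int_B(\pi'-\pi)\cdot\nabla^sv=0\quad\forall v\in H^1(B). \tag{4.2}$$
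This statement is invariant under scaling.

Fix $\eta'>0$. For almost every $x$, choose $(\omega_x,\tau_x)$ with tolerance $\eta'$. Where $\theta(x)=1$, take $\omega_x=\emptyset$ and $\tau_x=\sigma(x)$, as Jensen's inequality permits. In a small ball centered at $x$, replace $\sigma$ by the rescaled field $\tau_x$ plus the field (4.2) associated with $\pi=\sigma-\sigma(x)$. This preserves equilibrium and makes the stress vanish on the rescaled holes.

Suppose that $x$ is a Lebesgue point of $\theta$, $g$, and $1_{\{\theta=1\}}$, and an $L^2$ Lebesgue point of $\sigma$. For all small radii, the three required inequalities then hold on that ball, with errors at most $3\eta'$ times its volume. By Vitali's theorem, finitely many disjoint such balls cover $D$ up to a set on which $1+C^{-1}\sigma\cdot\sigma$ has integral below $\eta'$. Make the replacement in these balls only, and take $\eta'$ small. □

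The triples $(0,0,0)$ and $(\xi,1,C^{-1}\xi\cdot\xi)$ are admissible. So is
$$\big(\xi,\ 1-r^d,\ (1+cr^d)\,C^{-1}\xi\cdot\xi\big),\qquad0<r<1/2, \tag{4.3}$$
with $c$ independent of $r$ and $\xi$. To see this, apply (4.2) in the ball of radius $2r$, with a concentric hole of radius $r$.

### 4.2. Relaxation of the shape functional

**Theorem 4.4.** *Under the assumptions of sections 2.1 and 3.1, $\bar J$ is the lower semicontinuous envelope of $J$ for the distance $|S\triangle S'|$. For every design $S$ there are perforations $S_n$ with $|S_n\triangle S|\to0$ and $J(S_n)\to\bar J(S)$. Moreover,*
$$\inf_{S\subset D}J(S)=\bar J(D),$$
*which is formula (1.2). This infimum is approached by perforations whose holes lie in an arbitrarily thin neighborhood of $\partial D$.*

*Proof.* For each $Y$, the function $S\mapsto N_S(Y)$ is increasing. It is also upper semicontinuous, being an infimum of continuous functions. By (4.1), $\bar J$ is lower semicontinuous and $\bar J(D)\le\bar J(S)\le J(S)$.

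Let $(\sigma,F)$ attain the minimum in (4.1). Apply Lemma 4.3 with $\theta=1_S$ and $g=C^{-1}\sigma\cdot\sigma$. We obtain a perforation $S'$ with $|S'\triangle S|\le3\eta$, and Lemma 4.2 gives
$$(1+\eta)^{-1}F\otimes F\le N_{S'}.$$
By Lemma 4.1 and (3.3), the removal of an arbitrarily small volume from $S'$ brings $J$ arbitrarily close to $(F,U)(F,V)/(1+\eta)=\bar J(S)/(1+\eta)$. Now let $\eta\to0$. When $S=D$ we may take $S'=D$, which proves the last assertion. □

*Remark.* The bound also holds with weak material. Indeed, $0\le N\le N_D$ implies $4N(U,V)\ge-N_D(tU-V/t)$ for all $t>0$. Hence $J_\gamma(S)\ge\bar J(D)$, and $\inf_SJ_\gamma(S)\to\bar J(D)$ as $\gamma\to0$.

*Remark.* Several voltage patterns and output directions correspond to vectors $Y_1,\dots,Y_m\in\mathcal H$. The closure of the matrices $G_S=(N_S(Y_i,Y_l))$, over all designs, is exactly $\{G:0\le G\le G_D\}$. Indeed, such a $G$ defines a positive contraction $T$ on the span of the vectors $N_D^{1/2}Y_i$. Extend $T$ by zero and apply Lemma 4.1 to $N_D^{1/2}TN_D^{1/2}$.

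### 4.3. The volume constraint

For $0<M\le|D|$, let
$$c_M(F)=\inf\Big\{\int_DC^{-1}\sigma\cdot\sigma:(\sigma,F)\in\mathcal E_S,\ |S|\le M\Big\}\in[0,\infty].$$
This is the classical minimum compliance of the metal under the single load $F$.

**Theorem 4.5.** *Under the same assumptions,*
$$\inf_{|S|\le M}J(S)=\inf_{F\in\mathcal H\setminus\{0\}}\frac{(F,U)(F,V)}{\|F\|^2+c_M(F)}. \tag{4.4}$$
*The quotient is zero when $c_M(F)=\infty$. The left-hand side is unchanged if only perforations are allowed.*

*If $d=2$ and $C$ is isotropic, with Lamé coefficients $\lambda,\mu$, then*
$$c_M(F)=\inf\Big\{\int_DW(\sigma,\theta):(\sigma,F)\in\mathcal E_D,\ 0\le\theta\le1,\ \int_D\theta\le M\Big\}, \tag{4.5}$$
*where $\sigma_1,\sigma_2$ are the principal stresses and*
$$W(\sigma,\theta)=C^{-1}\sigma\cdot\sigma+\frac{1-\theta}{\theta}\,\frac{(|\sigma_1|+|\sigma_2|)^2}{E},\qquad E=\frac{4\mu(\lambda+\mu)}{\lambda+2\mu}.$$
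*Here $W(0,0)=0$, and $W(\sigma,0)=\infty$ for $\sigma\neq0$.*

For $\rho\ge0$, the optimal value of (1.1) follows by adding $\rho M$ to (4.4) and taking the infimum over $M$. The integrand $W$ and its laminates are classical [1, 7]. The new assertion is (4.4).

*Proof.* The right-hand side of (4.4) is nonpositive, as is seen by taking $F\perp V$. If $|S|\le M$, a minimizer in (4.1) satisfies $\|F\|^2+c_M(F)\le1$ and $(F,U)(F,V)=\bar J(S)\le0$. Hence the right-hand side is at most $\bar J(S)\le J(S)$.

Conversely, let $(\sigma,F)\in\mathcal E_S$ with $|S|\le M$. Apply Lemma 4.3 with the triples (4.3) on $S$ and $(0,0,0)$ elsewhere. For any $\eta>0$ we obtain a perforation $S'$ with $|S'|<M$ and
$$\frac{F\otimes F}{\|(\sigma,F)\|^2+\eta}\le N_{S'}.$$
By Lemma 4.1, perforations of volume below $M$ approach the value $(F,U)(F,V)/(\|(\sigma,F)\|^2+\eta)$. Taking the infimum over all such pairs, including the zero pair, and over $\eta$ proves (4.4).

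In (4.5), the inequality $\ge$ follows by taking $\theta=1_S$. For the converse it suffices to show that $(\xi,\theta,W(\xi,\theta))$ is admissible whenever $W$ is finite. We can then apply Lemma 4.3 with $(1-\eta)\theta$ in place of $\theta$, and let $\eta\to0$ by dominated convergence.

Only the case $0<\theta<1$, $\xi\ne0$ needs proof. In principal axes, let $a=|\xi_1|\ge a'=|\xi_2|$, and set
$$\theta_1=\frac{\theta a}{a+(1-\theta)a'},\qquad\theta_2=\frac{\theta-\theta_1}{1-\theta_1}.$$
Split $\xi$ into $\operatorname{diag}(\xi_1/\theta_1,\xi_2)$, in proportion $\theta_1$, and $\operatorname{diag}(0,\xi_2)$. If $\xi_2\neq0$, split the latter into $\operatorname{diag}(0,\xi_2/\theta_2)$, in proportion $\theta_2$, and zero.

Each splitting is realized, on an open set where the stress is constant, by adding the Airy stress of $\chi(x)s^2\psi(x_i/s)$. Here $\chi$ is a compactly supported cutoff, $\psi$ is periodic with two-valued second derivative, and $s$ is small. The fields remain bounded, and they take the prescribed values on open sets filling all but an arbitrarily small area.

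In the limit, the stress vanishes on a fraction $1-\theta$, which we almost fill with disjoint closed disks. The mean of $\sigma_{11}\sigma_{22}$ is $\xi_1\xi_2$. The mean of $\sigma_{11}^2+\sigma_{22}^2$ is $|\xi|^2+(1-\theta)(a+a')^2/\theta$. Since $C^{-1}\sigma\cdot\sigma=(\operatorname{tr}\sigma)^2/E-\det\sigma/\mu$, the mean energy is $W(\xi,\theta)$. □

## 5. Hinges and topological derivatives

By Theorem 4.4, the gain available from changes of vanishing volume is
$$J(S)-\bar J(S)=\tfrac14\inf_{t>0}N_S(tU+V/t).$$
The right-hand side measures the energy needed to move the output while following the free motion of the ceramic.

**Corollary 5.1.** *Suppose that $w_0$ is not rigid on any nonempty open subset of $\Gamma$. Let the design $S$ contain a connected open set which includes one-sided neighborhoods of a point of $\Gamma$ and of a point of $\Gamma^*$. Then $\bar J(S)<J(S)$. In particular, $S$ is not an $L^1$-local minimizer of (1.1) for any $\rho$.*

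*Proof.* Equality would give $J(S)^2=\alpha(S)\beta(S)$, hence $N_S(xU+yV)=0$ for some real pair $(x,y)\ne(0,0)$. There would then be $\mathbf u_n\in\mathcal V$ with
$$a_S(u_n)\to0,\qquad w_n\to xw_0,\qquad u_n|_{\Gamma^*}\to ye/k.$$
Join Lipschitz one-sided neighborhoods of the two points by a finite chain of balls in $S$. Korn's inequality on this union gives rigid motions $r_n$ with $u_n-r_n\to0$ in $H^1$.

On a piece of $\Gamma$ we have $r_n\to xw_0$. This forces $x=0$ and $r_n\to0$. The trace on a piece of $\Gamma^*$ then gives $y=0$, a contradiction. □

The same argument as in section 4 optimizes over all holes inside a given ball.

**Corollary 5.2.** *Let $S$ be a perforation and $B\subset S$ a closed ball. Put $\Delta\alpha=\alpha(S)-\alpha(S\setminus B)$, and define $\Delta\beta$ likewise. Then*
$$\inf_{\omega\subset B}J(S\setminus\omega)-J(S)=\tfrac12\Big(J(S\setminus B)-J(S)-\sqrt{\Delta\alpha\,\Delta\beta}\Big). \tag{5.1}$$

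*Proof.* Let $\mathcal H'$ be the space of restrictions $R'\mathbf u=(u|_{S\setminus B},w)$, with squared norm $a_{S\setminus B}(u)+\|R\mathbf u\|^2$. It is a Hilbert space by Korn's inequality. Let $U',V'\in\mathcal H'$ be the direct and adjoint states of $S\setminus B$. Define $N'$ by (3.2), with the interior of $B$ and $R'$ in place of $D$ and $R$. Completing the square gives
$$N_{S\setminus\omega}(xU+yV)=N_{S\setminus B}(xU+yV)+N'_{B\setminus\omega}(xU'+yV').$$
The computation of the infimum in Theorem 4.4 uses only that $R$ is bounded with dense range. Applied to $N'_{B\setminus\omega}(U',V')$, it yields (5.1). □

In plane isotropic elasticity, a circular hole of radius $\varepsilon$ lowers $N_S(Y)$ by $\varepsilon^2\mathsf p(\sigma,\sigma)+o(\varepsilon^2)$. Here $\sigma$ is the stress of the minimizer at the center, and
$$\mathsf p(\sigma,\sigma')=\frac\pi E\,(4\sigma\cdot\sigma'-\operatorname{tr}\sigma\operatorname{tr}\sigma');$$
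see [2, 11]. The right-hand side of (5.1) is therefore
$$-\frac{\varepsilon^2}2\Big(\mathsf p(\sigma,\sigma^a)+\sqrt{\mathsf p(\sigma,\sigma)\,\mathsf p(\sigma^a,\sigma^a)}\Big)+o(\varepsilon^2).$$
The leading term is negative unless the direct and adjoint stresses are negative multiples of each other, or one of them vanishes.

## 6. Conclusions

Perforation can lower the Steklov–Poincaré operator in any prescribed way, up to closure and at no cost in volume. For the actuator model of section 3, this gives the closed formula (1.2). It also reduces the volume-constrained problem to minimum compliance, followed by an optimization over the load.

These statements belong to the linear model. The approximating designs have very fine features and large internal displacements. If stress or manufacturing constraints are added, (1.2) and (4.4) remain bounds, but we do not claim that they remain sharp.

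## Appendix A. Proof of Theorem 2.2

We remove a layer around $\Sigma$ and reconnect its sides by many toggles, that is, pairs of almost collinear bars. The knees of the toggles are linked by a tree of bars. Because the toggles have a large lever ratio, this tree synchronizes them even if it is very compliant.

Let $T_\varepsilon=\{\operatorname{dist}(\cdot,\Sigma)\le\varepsilon\}$, and let $\nu$ be the normal pointing into $S^+$. Three small parameters are chosen in the order $\varepsilon,\delta,s$. Constants $c$ depend on none of them. Constants $c_\varepsilon$ may depend on $\varepsilon$, but not on $\delta$ or $s$.

### A.1. The geometry

**Nodes.** Put $L=100d$ and take a maximal $L\varepsilon$-separated set of points $y\in\Sigma$. Let $\Sigma_y\subset B(y,L\varepsilon)$ be their Voronoi cells in $\Sigma$. In each set $\Sigma\cap B(y,L\varepsilon/4)$, choose a *cluster* of $d$ nodes $x_i$ at mutual distances at least $10\varepsilon$. For these nodes set $j_i=j(y)$.

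**Edges.** Join all the nodes by a Euclidean minimal spanning tree. Since $\Sigma$ is connected, its edges have length at most $4L\varepsilon$. They therefore lie within $O(\varepsilon^2)$ of $\Sigma$, and make angles $O(\varepsilon)$ with the tangent planes at their ends.

By the usual exchange argument, adjacent edges meet at angles at least $\pi/3$, and the closed ball having an edge as diameter contains no third node. The latter property implies that edges without a common end are disjoint. It also keeps each edge at distance at least $10\varepsilon/\sqrt2>7\varepsilon$ from all other nodes.

**Directions.** At each node choose linearly independent unit vectors $n_{i1},\dots,n_{i,d-1}$. They are to lie within angle $\pi/6$ of $\nu(x_i)$, at mutual angles at least $1/c$. Write $n_i=n_{i1}$. We also require that the $d$ vectors $n_i$ of each cluster have determinant at least $1/c$ in absolute value. All this is achieved by selecting the vectors from a rotated copy of one fixed basis close to the normal.

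After an arbitrarily small rotation at each node, the line orthogonal to all the $n_{il}$ is not orthogonal to any edge at $x_i$. Consider the following linear system for vectors $m_i\in\mathbb R^d$:
$$m_i\cdot n_{il}=0\ \text{ for all }i,l,\qquad(m_i-m_{i'})\cdot(x_i-x_{i'})=0\ \text{ for all edges}. \tag{A.1}$$
Propagation along the tree shows that its solution space is one-dimensional. It is spanned by a family $(a_i)$ in which every $a_i$ is nonzero. Define
$$\kappa_i=\frac{j_i\cdot n_i}{|a_i|^2},\qquad n_i^\delta=n_i+\delta\kappa_ia_i,$$
where $\delta>0$ is so small that $|\delta\kappa_ia_i|\le\varepsilon$ for all $i$.

**Bars.** There are three kinds of bars:

- the edges of the tree;
- the *legs*, from $x_i$ to $x_i-2\varepsilon n_{il}$;
- the *struts*, from $x_i$ to $x_i+2\varepsilon n_i^\delta$.

The *tube* of a leg or strut is its open $r\varepsilon$-neighborhood. The tube of an edge is its open $r_\varepsilon\varepsilon$-neighborhood, with $r_\varepsilon\le r$. The angles are bounded below, so we can fix $r\le1/10$, independently of the parameters, such that tubes with a common node $x_i$ meet only in $B(x_i,\varepsilon/4)$.

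Choose $r_\varepsilon$ so that the tubes of disjoint edges are disjoint. The tubes of the legs and strut at $x_i$ lie in $B(x_i,3\varepsilon)$, so no other intersections occur. The balls of radius $r\varepsilon$ at the far ends of the struts lie in $S^+\setminus T_\varepsilon$. Those at the far ends of the legs lie in $S^-\setminus T_\varepsilon$.

Cut each tube, by finitely many hyperplanes parallel to its axis, into open convex *fibres* whose cross-sections have diameter at most $s$. Let $O_\varepsilon$ be the union of $S\setminus T_\varepsilon$, the balls $B(x_i,\varepsilon/4)$, and all fibres. This set is open and connected.

Let $\mathcal Y_\varepsilon=\{v\in H^1_{\rm loc}(O_\varepsilon):\nabla^sv\in L^2(O_\varepsilon)\}$. By Korn's inequality, these fields belong to $H^1$ on Lipschitz subdomains. Put
$$\mathcal A_\varepsilon(\varphi)=\inf\{a_{O_\varepsilon}(v):v\in\mathcal Y_\varepsilon,\ v=\varphi\text{ on }\partial D\},\qquad\|v\|_\varepsilon=\|v\|_{L^2(S\setminus T_\varepsilon)}+\|\nabla^sv\|_{L^2(O_\varepsilon)}.$$

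### A.2. The lower bound

Let $v\in\mathcal Y_\varepsilon$. Denote by $m_i$, $p_i$, and $g_{il}$ its means over the balls of radius $r\varepsilon$ centered at $x_i$, at the end of the strut, and at the ends of the legs, respectively. Put $g_i=g_{i1}$.

Consider a bar with unit direction $\tau$. Almost every translate of the bar by a vector shorter than the tube radius lies in a single fibre. Integrate $\partial_\tau(v\cdot\tau)=(\nabla^sv)\tau\cdot\tau$ along these translates, average, and use the Cauchy–Schwarz inequality. For the elongations
$$\ell_i=(p_i-m_i)\cdot n_i^\delta,\qquad\ell_{il}=(m_i-g_{il})\cdot n_{il},$$
this gives
$$\sum_i\ell_i^2+\sum_{i,l}\ell_{il}^2\le c\,\varepsilon^{2-d}\|v\|_\varepsilon^2. \tag{A.2}$$

The same argument applies to edges, with smaller balls and a constant $c_\varepsilon$. A rigid motion has equal means over concentric balls. By Korn's inequality, changing the radius of the ball at a node therefore changes the mean by at most $c_\varepsilon\|v\|_\varepsilon$.

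Also $|p_i|+|g_{il}|\le c_\varepsilon\|v\|_\varepsilon$. Thus all the left-hand sides in (A.1) are bounded by $c_\varepsilon\|v\|_\varepsilon$. That finite system does not involve $\delta$ or $s$. Hence there is $\vartheta\in\mathbb R$ such that
$$|m_i-\vartheta a_i|\le c_\varepsilon\|v\|_\varepsilon\quad\text{for all }i.$$
Set $t=\delta\vartheta$. By the definition of $\kappa_i$,
$$\ell_i+\ell_{i1}=(p_i-g_i-tj_i)\cdot n_i+\delta\kappa_i\,(p_i-m_i+\vartheta a_i)\cdot a_i .$$
The last term is at most $\delta c_\varepsilon\|v\|_\varepsilon$ in absolute value. We now fix $\delta=\delta(\varepsilon)$ so small that (A.2) yields
$$\sum_i|(p_i-g_i-tj_i)\cdot n_i|^2\le c\,\varepsilon^{2-d}\|v\|_\varepsilon^2. \tag{A.3}$$
This choice is independent of $v$ and $s$.

The domains $S^\pm\setminus T_\varepsilon$ are images of $S^\pm$ under diffeomorphisms tending to the identity in $C^1$. Their Korn and extension constants are therefore uniform. Extend the two restrictions of $v$ to fields $v^\pm$ with $\|v^\pm\|_{H^1(\mathbb R^d)}\le c\|v\|_\varepsilon$. For a node in the cluster of $y$, the scaled trace and Poincaré inequalities give
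$$\int_{\Sigma_y}|v^+-p_i|^2+|v^--g_i|^2\le c\,\varepsilon\int_{B(y,L\varepsilon)}|\nabla v^+|^2+|\nabla v^-|^2 .$$
These balls have bounded overlap, and the vectors $n_i$ of a cluster form a uniformly nondegenerate basis. Let $j_\varepsilon=j(y)$ on $\Sigma_y$. Combining the last estimate with (A.3), we obtain
$$\|v^+-v^--tj_\varepsilon\|_{L^2(\Sigma)}^2\le c\,\varepsilon\|v\|_\varepsilon^2. \tag{A.4}$$

Suppose that $\|v_\varepsilon\|_\varepsilon$ is bounded as $\varepsilon\to0$. Along a subsequence, $v_\varepsilon^\pm$ converge weakly in $H^1(D)$, and strongly in $L^2(D)$ and $L^2(\Sigma)$. Since $j_\varepsilon\to j\ne0$, estimate (A.4) shows that the numbers $t_\varepsilon$ are bounded and that the limit belongs to $\mathcal V_j$.

Now let $u_\varepsilon$ be almost minimizers for $\mathcal A_\varepsilon(\varphi)$. Their energies are bounded, because $\mathcal A_\varepsilon\le\mathcal A_S$. Their norms in $L^2(S\setminus T_\varepsilon)$ are bounded as well. Otherwise, normalization would produce a nonzero element of $\mathcal V_j$ with zero strain and zero trace on $\partial D$. It would vanish in $S^+$ and be a nonzero rigid motion in $S^-$, contrary to the assumption on $j$. Weak lower semicontinuity now gives
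$$\liminf_{\varepsilon\to0}\mathcal A_\varepsilon(\varphi)\ge\mathcal A^j(\varphi).$$

### A.3. The upper bound

Fix $s=\varepsilon^2/(1+\max_i|a_i|/\delta)$. Let $u\in\mathcal V_j$ have trace $\varphi$ and jump $tj$. Write $u=v+t\zeta1_{S^+}$, with $v\in H^1(S)$ and $\zeta$ a smooth extension of $j$. By mollifying $v$ near $\Sigma$, it suffices to treat the case where $u^\pm$ extend smoothly across $\Sigma$. Constants below may depend on $u$.

Take a smooth cutoff $\chi$, equal to one on $B(0,3)$ and supported in $B(0,4)$. Define
$$u_\varepsilon=u^\pm+\sum_i\chi\Big(\frac{x-x_i}\varepsilon\Big)\big(u^\pm(x_i)-u^\pm\big)\quad\text{in }S^\pm\setminus T_\varepsilon,$$
$$u_\varepsilon=m_i:=u^-(x_i)+ta_i/\delta\quad\text{in }B(x_i,\varepsilon/4).$$
In the bulk, the modification has bounded gradient and is confined to $T_{4\varepsilon}$.

Orient each bar from a node $x_i$, with unit direction $\tau$. Let $\Delta$ be the value of $u_\varepsilon$ at its other end minus $m_i$. We claim that $|\Delta\cdot\tau|\le c\varepsilon$. For legs and edges this holds because $(a_i)$ solves (A.1). For a strut, $\Delta=tj(x_i)-ta_i/\delta$, and
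$$\Delta\cdot n_i^\delta=t\,(j(x_i)-j_i)\cdot n_i+t\,\delta\kappa_i\,a_i\cdot j(x_i)=O(\varepsilon).$$
In all cases $s|\Delta|\le c\varepsilon^2$.

Let $\psi$ be a smooth function of $(x-x_i)\cdot\tau$, equal to zero below $\varepsilon/2$ and one above $3\varepsilon/4$, with $|\psi'|\le c/\varepsilon$ and $|\psi''|\le c/\varepsilon^2$. Put $\Delta^\perp=\Delta-(\Delta\cdot\tau)\tau$. In each fibre choose a point $x_f$ and set
$$u_\varepsilon=m_i+\psi\Delta-\psi'\,\big(\Delta^\perp\cdot(x-x_f)\big)\tau .$$
The transition zone meets no other piece of $O_\varepsilon$. Outside that zone the definitions agree on overlaps, so $u_\varepsilon\in\mathcal Y_\varepsilon$. In the fibre,
$$\nabla^su_\varepsilon=\big(\psi'\,\Delta\cdot\tau-\psi''\,\Delta^\perp\cdot(x-x_f)\big)\,\tau\otimes\tau,$$
which is bounded independently of $\varepsilon$. Hence $a_{O_\varepsilon}(u_\varepsilon)\le a_{S\setminus\Sigma}(u)+c\varepsilon$. Together with section A.2, this proves that $\mathcal A_\varepsilon(\varphi)\to\mathcal A^j(\varphi)$ for every $\varphi$.

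### A.4. Smooth holes and norm convergence

Fix $\varepsilon$. Take smooth compact neighborhoods $\omega_m\subset T_{2\varepsilon}$ decreasing to the compact set $T_\varepsilon\setminus O_\varepsilon$. Let $S_{\varepsilon,m}$ be the component of $S\setminus\omega_m$ adjacent to $\partial D$. These sets are perforations. Since $O_\varepsilon$ is connected, they increase to $O_\varepsilon$ and contain $S\setminus T_{2\varepsilon}$ for large $m$.

We have $\mathcal A_{S_{\varepsilon,m}}\le\mathcal A_\varepsilon$. For fixed $\varphi$, Korn's inequality bounds the minimizers in $H^1$ on each fixed member of this increasing sequence. A diagonal weak limit belongs to $\mathcal Y_\varepsilon$. By lower semicontinuity, $\mathcal A_{S_{\varepsilon,m}}(\varphi)\uparrow\mathcal A_\varepsilon(\varphi)$.

The space $X$ is separable and all the forms are bounded by $\mathcal A_D$. A diagonal choice therefore gives perforations $S_n$, located as required, with $\mathcal A_{S_n}\to\mathcal A^j$ in the weak operator topology.

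Finally, fix a small $\varepsilon_0$ and consider the perforation $S_0=S^+\setminus T_{\varepsilon_0}$. For large $n$,
$$0\le\mathcal A_D-\mathcal A_{S_n}\le\mathcal A_D-\mathcal A_{S_0},$$
and the right-hand side is compact by Lemma 2.1. The operators $\mathcal A_D-\mathcal A_{S_n}$ are thus uniformly approximated in norm by their compressions to finite-dimensional spectral subspaces of this compact operator. On those subspaces, weak convergence is norm convergence. Hence $\mathcal A_{S_n}\to\mathcal A^j$ in norm. □

## References

[1] G. Allaire and R. V. Kohn, *Optimal design for minimum weight and compliance in plane stress using extremal microstructures*, European J. Mech. A Solids, 12 (1993), pp. 839–878.

[2] R. Amigo, S. M. Giusti, A. A. Novotny, E. C. N. Silva, and J. Sokołowski, *Optimum design of flextensional piezoelectric actuators into two spatial dimensions*, SIAM J. Control Optim., 54 (2016), DOI 10.1137/151004860.

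[3] P. Bogdan, *On fourteen problems in the theory of composites*, preprint, arXiv:2611.29402, 2026.

[4] M. Camar-Eddine and P. Seppecher, *Determination of the closure of the set of elasticity functionals*, Arch. Ration. Mech. Anal., 170 (2003), pp. 211–245.

[5] P. Exner and A. Khrabustovskyi, *A geometric approximation of non-local interface and boundary conditions*, preprint, arXiv:2505.19016, 2025.

[6] F. Guevara Vasquez, G. W. Milton, and D. Onofrei, *Complete characterization and synthesis of the response function of elastodynamic networks*, J. Elasticity, 102 (2011), pp. 31–54.

[7] R. V. Kohn and G. Strang, *Optimal design and relaxation of variational problems, I–III*, Comm. Pure Appl. Math., 39 (1986).

[8] G. W. Milton, M. Briane, and D. Harutyunyan, *On the possible effective elasticity tensors of 2-dimensional and 3-dimensional printed materials*, Math. Mech. Complex Syst., 5 (2017), pp. 41–94.

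[9] G. W. Milton and M. Camar-Eddine, *Near optimal pentamodes as a tool for guiding stress while minimizing compliance in 3d-printed materials: A complete solution to the weak G-closure problem for 3d-printed materials*, J. Mech. Phys. Solids, 114 (2018), pp. 194–208.

[10] G. W. Milton, S. K. Serkov, and A. B. Movchan, *Realizable (average stress, average strain) pairs in a plate with holes*, SIAM J. Appl. Math., 63 (2003), pp. 987–1028.

[11] A. A. Novotny and J. Sokołowski, *Topological Derivatives in Shape Optimization*, Springer, Berlin, 2013.

[12] O. Sigmund, *A new class of extremal composites*, J. Mech. Phys. Solids, 48 (2000), pp. 397–428.

[13] G. Verchota, *Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains*, J. Funct. Anal., 59 (1984), pp. 572–611.

[14] L. Yin and G. K. Ananthasuresh, *Design of distributed compliant mechanisms*, Mech. Based Des. Struct. Mach., 31 (2003), pp. 151–179.
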